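# Transition density estimation from Euler schemes with discrete noise via forward–reverse commutators

Claude

*Autonomous unpublished manuscript*

We ask how small the bandwidth $\delta$ of a kernel estimator of a diffusion transition density may be when paths are simulated by the Euler scheme with step $h=T/n$ and finitely valued increments. The coefficients are smooth with bounded derivatives, and the increments match three Gaussian moments. For Brownian motion and coin tossing, the estimator fails at $\delta\asymp\sqrt h$. For autonomous coefficients that are analytic near the starting point and satisfy a Lie bracket condition there, we prove that the discretization bias is $O(h)$ uniformly in $\delta\ge\exp(-h^{-c})$, for some $c>0$. We also treat bounded, uniformly elliptic equations in $\mathbb R^d$ with a square diffusion matrix and increments uniform on $q$ points. After almost every realization of a small, smooth, time-dependent perturbation of the drift, their critical bandwidth is $q^{-n/d}$ on the exponential scale.

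*Keywords:* forward and reverse diffusion; Lie brackets; local limit theorem; transition density; weak Euler scheme

## 1. Introduction

Let $X$ solve the Itô equation

$$dX=a(t,X)\,dt+\sigma(t,X)\,dW(t),\qquad X(0)=x\in\mathbb R^d,\quad 0\le t\le T,\tag{1.1}$$

where $W$ is an $m$-dimensional Wiener process. Throughout, the coefficients are smooth and all their derivatives of positive order are bounded. With $h=T/n$ and $t_k=kh$, the weak Euler scheme is

$$\bar X_{k+1}=\bar X_k+h\,a(t_k,\bar X_k)+\sqrt h\,\sigma(t_k,\bar X_k)\xi_{k+1},\qquad \bar X_0=x.\tag{1.2}$$

The $\xi_k$ are independent copies of a vector $\xi$ with *finitely many values*, mean zero, identity covariance and vanishing third moments. The usual choice is a vector of independent signs. For a Schwartz kernel $K$ of integral one, put $K_\delta=\delta^{-d}K(\cdot/\delta)$. The discretization bias of the kernel estimator of the transition density $p(T,x,y)$ is

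$$b_n(\delta,y)=\mathrm E K_\delta(\bar X_n-y)-\mathrm E K_\delta(X(T)-y).$$

Milstein, Schoenmakers and Spokoiny (2004) obtained root-$N$ estimators of $p$ from $N$ forward and $N$ reverse paths, using very small bandwidths. Their error analysis needs $b_n=O(h)$ *uniformly in* $\delta$. For Gaussian increments they derive this from Bally and Talay (1996). In their Remark 8.2 they expect the same for weak schemes, and leave the question open.

There are two obstacles. First, the scheme may live on a lattice. For scalar Brownian motion, signs $\xi_k$, even $n$, $\operatorname{supp}K\subset[-1,1]$, $K(0)>0$ and $\delta\le\sqrt h$,

$$\mathrm E K_\delta(\bar X_n-x)\sim 2K(0)\,\frac{\sqrt h}{\delta}\,p(T,x,x).$$

This diverges for the choices $h\asymp N^{-1/2}$, $\delta=N^{-1}\log N$ of that paper. Second, if $\xi$ takes $q$ values, then $\bar X_n$ has at most $q^n$ atoms. No equation can therefore be resolved below $\delta=q^{-n/d}$.

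Our aim is to locate the true limit between $\sqrt h$ and $q^{-n/d}$. We prove two results.

* **Individual equations (Theorem 5.1).** Let the coefficients be autonomous, analytic near $x$, and satisfy condition (P) of Section 3. Then $b_n(\delta,y)=O(h)$ uniformly in $y$ and in $\delta\ge\exp(-h^{-c})$. The condition holds, for example, for $dX=a(X)\,dt+dW$ on the line whenever $a$ is analytic and not affine. It does not require ellipticity.
* **The critical bandwidth (Theorem 6.1).** Let the coefficients be bounded and uniformly elliptic, let $m=d$, and let $\xi$ be uniform on $q$ points. Add to the drift the smooth random field (6.1). For fixed $y$ and $\eta>0$, almost surely the bias is $O(h)$ along any given sequence $\delta_n\ge q^{-(1-\eta)n/d}$. This exponential rate cannot be improved.

Existing local limit theorems for such schemes take their smoothness from the noise. The increments are Gaussian in Bally and Talay (1996), have a density in Konakov and Mammen (2000), and dominate a multiple of Lebesgue measure on a ball in Bally and Rey (2016) and Rey (2024). For discrete variables, Götze (1989) showed that nonlinearity of a functional of independent sums can replace Cramér's condition, and Angst and Poly (2017) treat generic discrete laws. These are Edgeworth expansions with polynomial remainders.

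Much finer equidistribution is known for random walks on finite-dimensional groups. Iterated commutators are the basis of the Solovay–Kitaev algorithm (see Dawson and Nielsen 2006); for mixing and local limit estimates see Dolgopyat (2002) and Varjú (2013; 2015). Spectral gaps for generators with algebraic entries are due to Bourgain and Gamburd (2008) and Boutonnet *et al.* (2017). In our problem the maps change with $h$, need not lie in a finite-dimensional group, and satisfy no arithmetic condition.

We combine the Solovay–Kitaev idea with the energy and commutator method of Hörmander (1967). Commutators of analytic maps on shrinking complex domains were used by Ghys (1993). The averaging over parameters in Theorem 6.1 is in the spirit of Solomyak (1995) and Klartag and Sodin (2012).

Section 2 reduces the problem to the decay of a characteristic function. Section 3 introduces condition (P). In Section 4 we build extremely small translations from forward and reverse steps of the scheme, and in Section 5 we deduce the first result. Section 6 proves the second. Section 7 returns to the forward–reverse estimator.

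## 2. Reduction to the characteristic function

In this section we dispose of the low frequencies. Write

$$\varepsilon=\sqrt h,\qquad \varphi_n(\theta)=\mathrm Ee^{i\theta\cdot\bar X_n},\qquad \varphi(\theta)=\mathrm Ee^{i\theta\cdot X(T)},\qquad\lambda=|\theta|.$$

We always take $n$ large. Constants $C,c>0$ do not depend on $n,\theta,\delta$, and a bound involving $C_A$ is asserted for every $A$. Let $\Phi_{k,n}(z)$ be the value at step $n$ of the scheme started from $z$ at step $k$. Each step has derivative $I+O(\varepsilon)$ and is thus a diffeomorphism.

**Lemma 2.1.** *All moments of $\bar X_k$, of $(D\Phi_{k,n}(z))^{-1}$ and of $\partial^\alpha\Phi_{k,n}(z)$, $\alpha\neq0$, are bounded uniformly in $z,k,n$. For $\lambda\ge1$, the function $U(z)=\mathrm Ee^{i\theta\cdot\Phi_{k,n}(z)}$ satisfies*

$$|\partial^\alpha U|\le C_\alpha\lambda^{|\alpha|},\qquad \Big|\int\rho U\,dz\Big|\le C_j\lambda^{-j}\sum_{|\alpha|\le j}\|\partial^\alpha\rho\|_{L^1}\tag{2.1}$$

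*for all $j$ and all $\rho\in C_c^\infty$.*

*Proof.* The Jacobian and its inverse are products of matrices $I+\varepsilon M+O(h)$, with $M$ bounded and conditionally centred. Higher derivatives satisfy the linear recursion of the Jacobian, with forcing terms of the same form that are polynomial in lower derivatives. The inequalities of Burkholder and Gronwall give the moment bounds, and hence the first estimate.

For the second, the field $Y=(D\Phi_{k,n})^{-1}\theta/\lambda$ satisfies $Y\cdot\nabla e^{i\theta\cdot\Phi_{k,n}}=i\lambda e^{i\theta\cdot\Phi_{k,n}}$. Integrate by parts $j$ times and take expectations. □

We need the expansion of Talay and Tubaro (1990) with a count of derivatives.

**Lemma 2.2.** *There are functionals $\Lambda_i$ with $\Lambda_0(f)=\mathrm Ef(X(T))$, $\Lambda_1=0$ and $|\Lambda_i(f)|\le C_i\|f\|_{C^{3i}}$ such that, for every $J\ge1$ and $f\in C_b^\infty$,*

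$$\mathrm Ef(\bar X_n)=\sum_{i<J}\varepsilon^i\Lambda_i(f)+O\big(\varepsilon^J\|f\|_{C^{4J}}\big).$$

*Proof.* Adjoining time to the state, we may assume that (1.1) is autonomous, with generator $\mathcal L$. Let $P$ be the one-step operator of (1.2). Taylor's formula gives

$$Pu(t)-u(t+h)\sim\varepsilon^2(\mathcal L-\partial_t)u+\sum_{i\ge3}\varepsilon^iB_iu .$$

Here $B_i$ has polynomially growing coefficients and order at most $i$, with $\partial_t$ counted twice. The moment assumptions give $B_3=0$. Solve

$$(\partial_t-\mathcal L)u_i=\sum_{l<i}B_{i+2-l}u_l,\qquad u_0(0)=f,\quad u_i(0)=0\ \ (i\ge1).$$

The diffusion semigroup is bounded on polynomially weighted $C^j$ spaces. By induction, derivatives of order $j$ of $u_i$ are bounded by $\|f\|_{C^{j+3i}}$ times a polynomial in the state.

For $u=\sum_{i<J}\varepsilon^iu_i$, the defect $Pu(t)-u(t+h)$ is therefore at most $\varepsilon^{J+2}\|f\|_{C^{4J}}$ times a polynomial. Sum the defects along the chain and put $\Lambda_i(f)=u_i(T,x)$. □

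**Lemma 2.3.** *Suppose that*

$$|\varphi_n(\theta)|\le C_A\lambda^{-A}\quad\text{for }\varepsilon^{-1/6}\le\lambda\le\varepsilon^{-1}.\tag{2.2}$$

*Then $X(T)$ has a density in $C_b^\infty$. Uniformly in $y$ and $\delta>0$, we have $b_n(\delta,y)=H_n(\delta,y)+O(h)$, where*

$$H_n(\delta,y)=(2\pi)^{-d}\int_{\lambda>\varepsilon^{-1/6}}\hat K(\delta\theta)e^{-i\theta\cdot y}\varphi_n(\theta)\,d\theta .$$

*Proof.* Write $\Lambda_i(\theta)$ for the value of $\Lambda_i$ at $e^{i\theta\cdot z}$. Fix $J$ and a large $\lambda$, and use the step numbers $l\lfloor T\lambda^{12}/J\rfloor$, $l=1,\dots,J$. The corresponding values $\varepsilon_l=\varepsilon_1l^{-1/2}$ are of order $\lambda^{-6}$, and (2.2) applies to each. By Lemma 2.2,

$$\sum_{i<J}l^{-i/2}\varepsilon_1^i\Lambda_i(\theta)=O(\varepsilon_1^{J/3}),\qquad l=1,\dots,J.$$

This Vandermonde system gives $\Lambda_i(\theta)=O(\lambda^{6i-2J})$. As $J$ is arbitrary, every $\Lambda_i$, including $\Lambda_0=\varphi$, decreases rapidly. Lemma 2.2 with large $J$ now gives $\int_{\lambda\le\varepsilon^{-1/6}}|\varphi_n-\varphi|=O(h)$. Fourier inversion completes the proof. □

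Since $\hat K$ decreases rapidly, for $L\ge\varepsilon^{-1/6}$ and $\delta L\ge1$ we have

$$|H_n(\delta,y)|\le C\int_{\varepsilon^{-1/6}<\lambda\le L}|\varphi_n|\,d\theta+C_AL^d(\delta L)^{-A}.\tag{2.3}$$

## 3. The bracket condition and explicit examples

In Sections 3–5 the coefficients are autonomous and real-analytic near $x$. Let $V_1,\dots,V_m$ be the columns of $\sigma$, and let $V_0=a-\frac12\sum_jDV_j\,V_j$. Denote by $\mathfrak g$ the real Lie algebra generated by $V_0,\dots,V_m$ near $x$, with bracket $[Y,Z]=DZ\,Y-DY\,Z$. The *leading part* of a non-zero field is the first non-zero homogeneous term of its Taylor series at $x$.

**Condition (P).** *There are finitely many leading parts $E_1,E_2,\dots$ of elements of $\mathfrak g$, of which the first $d$ are the constant coordinate fields $e_1,\dots,e_d$, such that each $E_i$ is a linear combination of the brackets $[E_k,E_l]$.*

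**Example 3.1.** For $d=1$, condition (P) holds if $\mathfrak g$ contains fields vanishing at $x$ to orders exactly $0$, $1$ and $2$, because $\partial,z\partial,z^2\partial$ span $\mathfrak{sl}_2$.

Take $\sigma=1$. Then $\mathfrak g$ is closed under differentiation and contains $1,a,a'$. If these are linearly independent, a non-zero combination vanishes at $x$ to order at least two, and (P) follows. They are dependent only if $a$ is affine or has the form $Ae^{\alpha z}+B$. Thus (P) holds at every $x$ for every non-affine analytic drift on $\mathbb R$ with bounded derivatives.

**Example 3.2.** Let $d\ge2$. The Jacobians at $x$ of the fields in $\mathfrak g$ that vanish at $x$ form a matrix Lie algebra $\mathfrak h$. If $\mathfrak g$ spans $\mathbb R^d$ at $x$ and $\mathfrak h\supset\mathfrak{sl}_d$, then (P) holds with the constant and the traceless linear fields.

For $\sigma=I$, the algebra $\mathfrak h$ contains $Da(x)$ and $D\partial_1a(x)$. Hence (P) holds for an open dense set of values of these two matrices.

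A degenerate example is

$$dX^1=X^2dt,\qquad dX^2=(F(X^1)-X^2)\,dt+dW,$$

with $F$ analytic and not affine near $x^1$. Here $\mathfrak g$ contains the constant fields, and $\mathfrak h$ contains $\left(\begin{smallmatrix}0&1\\F'(x^1)&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. The algebra generated by these matrices contains $\mathfrak{sl}_2$.

**Remark 3.1.** If $\sigma$ is bounded and $\sigma(x)$ has rank $d$, then (P) can be arranged without changing the law of $X$. Replace each column $V$ by the columns

$$2^{-1/2}V,\qquad(2d)^{-1/2}\cos(z^i-x^i)V,\qquad(2d)^{-1/2}\sin(z^i-x^i)V,\qquad i=1,\dots,d.$$

This preserves $\sigma\sigma^{\mathrm T}$, and the criteria of Examples 3.1 and 3.2 apply. In particular, Brownian motion has a representation satisfying (P).

## 4. Small translations from forward and reverse steps

In this section we compose steps of the scheme with their inverses. Take $x=0$, and let $\mathbb B(R)$ be the ball of radius $R$ in $\mathbb C^d$. Fix $R_0<T/2$ such that the coefficients extend to bounded holomorphic functions on $\mathbb B(2R_0)$.

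**Lemma 4.1.** *There is $s_0>0$ such that, if $\varepsilon^{1/4}\le s:=\sqrt{\ell h}\le s_0$, the following holds on $\mathbb B(R_0)$ with probability at least $1/2$. We have $\|\Phi_{0,k}-\mathrm{id}\|_{C^1}\le Cs$ for all $k\le\ell$, and*

$$\Phi_{0,\ell}=\mathrm{id}+Z+\tfrac12DZ\,Z+s^2\Big(V_0+\sum_{i<j}A_{ij}[V_i,V_j]\Big)+O(s^3),\tag{4.1}$$

*where $Z=\sigma S$ for a vector $S$ with $|S|\le Cs$, and the numbers $A_{ij}$, $1\le i<j\le m$, satisfy $|A_{ij}|\le C$.*

*Proof.* Regard $F_k=\Phi_{0,k}-\mathrm{id}$ as a process in the Hilbert space of holomorphic maps of Sobolev class $H^{d+2}(\mathbb B(R_0))$. This Sobolev space is an algebra embedded in $C^1$. Hence $F\mapsto V_j\circ(\mathrm{id}+F)$ and $F\mapsto a\circ(\mathrm{id}+F)$ are smooth, with bounded first and second derivatives, on a small ball about zero.

Stop the process when it leaves this ball. Burkholder's inequality gives $\mathrm E\max_k\|F_k\|^4\le Cs^4$, so stopping has probability $O(s^4)$. Put $S_k=\varepsilon(\xi_1+\dots+\xi_k)$. Substituting this bound into the recursion shows that $F_k-\sigma S_k=O(s^2)$ in mean square. A second substitution gives, in mean square and up to the stopping time,

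$$F_\ell=\sigma S_\ell+\sum_{i,j}I^{ij}DV_j\,V_i+s^2a+O(s^3),\qquad I^{ij}=\varepsilon\sum_{k<\ell}S^i_k\xi^j_{k+1}.$$

In the same sense, $I^{ij}=O(s^2)$ and $I^{ij}+I^{ji}=S_\ell^iS_\ell^j-s^2\delta_{ij}+O(\varepsilon s)$. Put $S=S_\ell$ and $A_{ij}=(I^{ij}-I^{ji})/(2s^2)$, and apply Chebyshev's inequality. □

Call a realization with these properties *regular*. We use the following terms.

* A *letter* is a map $g_\xi=\mathrm{id}+ha+\varepsilon\sigma\xi$, for a possible value of $\xi$. Its *length* is $\varepsilon$.
* A *selection* chooses one regular realization of $\Phi_{0,\ell}$ for each admissible $\ell$. The chosen map is a *block*, of length $s$.
* A *word* is a composition of letters, blocks and their inverses. Its length is the sum of the lengths of its factors.

Words also act on time: a letter adds $h$, a block adds $\ell h$, and their inverses subtract these amounts. A word of small length $l$ is holomorphic on $\mathbb B(R_0/2)$ and real at real points. It is $O(l)$-close to the identity in $C^1$ and shifts time by at most $l$. A commutator of words does not shift time. All constants below are independent of the selection.

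**Lemma 4.2.** *Let $F=\mathrm{id}+\alpha Y$ and $G=\mathrm{id}+\beta Z$, where $Y,Z$ are bounded and holomorphic on a ball and $\alpha,\beta$ are small. On any smaller concentric ball,*

$$F^{-1}G^{-1}FG=\mathrm{id}+\alpha\beta\big([Z,Y]+O(|\alpha|+|\beta|)\big).$$

*The constant depends only on the radii and on the bounds for $Y,Z$.*

*Proof.* By Cauchy's estimates,

$$FG-GF=\alpha(Y\circ G-Y)-\beta(Z\circ F-Z)=\alpha\beta\big([Z,Y]+O(|\alpha|+|\beta|)\big).$$

Apply to $FG$ and to $GF$ the map $(GF)^{-1}$, whose derivative is $I+O(|\alpha|+|\beta|)$. □

**Lemma 4.3.** *For each $Y\in\mathfrak g$ there are $\gamma\in(0,1)$, $R>0$ and $C$ with the following property. For every real $u$ with $\varepsilon^\gamma\le|u|\le1/C$, some word of length at most $C|u|^\gamma$ equals $\mathrm{id}+uY+O(|u|^{1+\gamma})$ on $\mathbb B(R)$.*

*Proof.* The fields with this property form a Lie algebra, since $\gamma$ and $R$ may be decreased. For linear combinations, compose words. For brackets, apply Lemma 4.2 with $|\alpha|=|\beta|=|u|^{1/2}$. It remains to treat the generators.

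Choose a basis of $\mathbb R^m$ among the values of $\xi$. Given a small $v\in\mathbb R^m$, round the coordinates of $v/\varepsilon$ in this basis towards zero, and compose the corresponding powers of letters. We obtain a word of length $O(|v|)$ with

$$\Psi_v=\mathrm{id}+\sigma v+O(\varepsilon+|v|^2).$$

This settles $V_1,\dots,V_m$, and hence their brackets.

For $V_0$ and $u>0$, take the block with $\ell=\lfloor u/h\rfloor$, and put $M=\lceil1/s\rceil$. The word $(\Psi_{-S/M})^M$ has length $O(s)$. It differs from the time-one flow of $-Z$ by $O(M(\varepsilon+s^4))=O(s^3)$. Applied after (4.1), it leaves

$$\mathrm{id}+s^2\Big(V_0+\sum_{i<j}A_{ij}[V_i,V_j]\Big)+O(s^3).$$

Terms with $|A_{ij}|<s$ belong to the remainder. Cancel the others by the words already found for $[V_i,V_j]$. All these words are available if $\gamma$ is small enough. For $u<0$, take the inverse. □

Lemma 4.3 reaches only polynomially small displacements. Condition (P) lets us raise the displacement to a power repeatedly, while the length and the relative error grow by a fixed factor each time.

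**Lemma 4.4.** *Assume* (P). *There are $b\in(0,1/192]$ and $c_0\in(0,1/8]$ such that the following holds with $r=\varepsilon^b$. For $i\le d$ and $\exp(-r^{-c_0})\le u\le\varepsilon^{1/12}$, there is a word $w$ of length at most $r^3$ which does not shift time and satisfies*

$$|w(z)-z-ue_i|\le ur^{1/2},\qquad z\in\mathbb B(r^{3/2}).\tag{4.2}$$

*Proof.* Let $E_i$ have degree $\nu_i$ and be the leading part of $Y_i\in\mathfrak g$. Put $\nu=\max_i\nu_i\ge1$. By homogeneity we can write $E_i=\sum c_{ikl}[E_k,E_l]$, using only non-zero coefficients with $\nu_k+\nu_l-1=\nu_i$. Take a common $\gamma$ for the $Y_i$ in Lemma 4.3, and set

$$\tau=\varepsilon^{\gamma/48},\qquad r=\tau^{\gamma/(\nu+3)},\qquad r_j=2^{-j}r.$$

Then $\tau\le\tau^\gamma\le r^4$.

We claim that there is $C_1\ge2$ with the following property, as long as $\eta_j:=C_1^{j+1}r\le r^{1/2}$. For every $i$ and every $u$ with

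$$\tau^{4(3/2)^j}\le|u|\le\tau,$$

some word $w$ of length at most $C_1^{j+1}r^4$ satisfies

$$\sup_{\mathbb B(r_j)}|w-\mathrm{id}-uE_i|\le\eta_j|u|\,r_j^{\nu_i}.\tag{4.3}$$

Note that $r_j\ge r^{3/2}$ for these $j$.

For $j=0$, use Lemma 4.3. The error is at most $C|u|(r^{\nu_i+1}+\tau^\gamma)$, as required.

Suppose the claim holds for $j$. For values of $u$ already covered, keep the same word. Halving the radius costs at most a factor $2^\nu$ in (4.3).

A new value satisfies $\tau^{3(3/2)^j}\le|u|^{1/2}\le\tau^2$. Hence both $|u|^{1/2}$ and $c_{ikl}u|u|^{-1/2}$ lie in the range of level $j$. Rescale $\mathbb B(r_j)$ to the unit ball. A level-$j$ word for $E_k$ with parameter $u'$ becomes

$$\mathrm{id}+u'r_j^{\nu_k-1}\big(E_k+O(\eta_j)\big),\qquad|u'|r_j^{\nu_k-1}\le\tau/r_j\le r .$$

By Lemma 4.2 and Cauchy's estimates, the commutator of the words for $E_l$ and $E_k$ with the two parameters above is

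$$\mathrm{id}+c_{ikl}\,u\,r_j^{\nu_i-1}\big([E_k,E_l]+O(\eta_j)\big)\quad\text{on }\mathbb B(3/4).$$

The composition of these commutators over $k,l$ is $\mathrm{id}+ur_j^{\nu_i-1}(E_i+O(\eta_j))$ on $\mathbb B(1/2)$. It uses a bounded number of level-$j$ words. Since $\eta_j\le1$, the constants depend on neither $j$ nor $C_1$. Scaling back proves the claim for $j+1$ if $C_1$ is large.

At the last admissible $j$, we have $(3/2)^j\ge r^{-c_0}$ for some $c_0\in(0,1/8]$, and the length is at most $r^3$. As $\nu_i=0$ for $i\le d$, (4.3) gives (4.2). Finally, $\varepsilon^{1/12}<\tau^4$, so the words in question are products of commutators and do not shift time. □

## 5. Accuracy analysis for analytic coefficients

We now show that a solution of the discrete backward equation changes little under short words. By Lemma 4.4, it then cannot oscillate rapidly.

Let $Q(R)=\{(t,z)\in h\mathbb Z\times\mathbb R^d:|t|<R,\ |z|<R\}$. Integrals in $t$ are sums multiplied by $h$, and $\|\cdot\|_R$ is the norm of $L^2(Q(R))$.

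**Lemma 5.1.** *Let $U$ be bounded and satisfy $U(t,z)=\mathrm EU(t+h,g_\xi(z))$ on $Q(R_0)$. Let $\varepsilon^{1/2}\le\Delta\le R\le R_0/20$. There is a selection such that every word $w$ of length $l\le c\Delta$ satisfies*

$$\|U\circ w-U\|_R\le C\,\frac l\Delta\,\|U\|_{R+4\Delta}.$$

*Proof.* Put $e=\mathrm E|U\circ g_\xi-U|^2=\mathrm E|U\circ g_\xi|^2-|U|^2$. Take a cut-off $\chi\ge0$ equal to one on $Q(R+2\Delta)$ and supported in $Q(R+3\Delta)$, with derivatives of order $j$ bounded by $C_j\Delta^{-j}$. A change of variables gives $\int\chi e=\int(\chi^*-\chi)|U|^2$, where

$$\chi^*(t,z)=\mathrm E\big[\chi(t-h,g_\xi^{-1}z)\det Dg_\xi^{-1}(z)\big]$$

is one weighted reverse step. The terms of order $\varepsilon$ have mean zero, so $\chi^*-\chi=O(h\Delta^{-2})$. Thus

$$\int_{Q(R+2\Delta)}e\le Ch\Delta^{-2}\|U\|^2_{R+4\Delta}.\tag{5.1}$$

We next arrange that each letter or block $G$ of length $s\le c\Delta$ satisfies

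$$\|U\circ G-U\|_{R+\Delta}\le Cs\Delta^{-1}\|U\|_{R+4\Delta}.\tag{5.2}$$

For letters this follows from (5.1), because $\xi$ has finitely many values.

For blocks, start the space–time chain $Z_k$ with density one on $Q(R+\Delta)$, and stop it on leaving $Q(R+2\Delta)$. Since $\mathrm E\det Dg_\xi^{-1}\le1+Ch$, its surviving density at each step $k\le\ell$ is at most $C$. The stopped process $U(Z_k)$ is a martingale with conditional variances $e(Z_k)$, and regular realizations are never stopped. Hence

$$\int_{Q(R+\Delta)}\mathrm E\big[|U(Z_\ell)-U(Z_0)|^2;\ \text{regular}\big]\le C\ell\int_{Q(R+2\Delta)}e .$$

Regular realizations have probability at least $1/2$, so one of them satisfies (5.2). Select it.

A change of variables gives (5.2) for $G^{-1}$ on $Q(R+\Delta/2)$. The partial products of $w$ are injective, move points by less than $\Delta/2$, and have Jacobian determinants in $[1/2,2]$. Telescoping over the factors of $w$ proves the lemma. □

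**Lemma 5.2.** *Assume* (P), *and take $r,c_0$ from Lemma 4.4. Then*

$$|\varphi_n(\theta)|\le C_A\lambda^{-A}\qquad\text{for }\ \varepsilon^{-1/6}\le\lambda\le\exp(r^{-c_0}/2).$$

*Proof.* For $t\in h\mathbb Z\cap[-T,T]$, put $U(t,z)=\mathrm E\exp(i\theta\cdot\Phi_{0,(T-t)/h}(z))$. Then $U(0,0)=\varphi_n(\theta)$, Lemma 5.1 applies, and (2.1) holds for each $t$. Set $\Delta=r^{9/4}$, so that $\Delta^{-1}\le\lambda^{1/10}$. We shall prove

$$\|U\|_R\le\tfrac12\|U\|_{R+6\Delta}+C_A\lambda^{-A},\qquad r^2/2\le R\le r^2.\tag{5.3}$$

Let $\chi(z)$ equal one for $|z|\le R$ and vanish for $|z|\ge R+\Delta$, with the same derivative bounds as before. Put $f=\chi U$. Norms without a subscript refer to $L^2(\{|t|<R\}\times\mathbb R^d)$.

By (2.1), the $H^j$ and $H^{-j}$ norms of $f(t,\cdot)$ are $O(\lambda^j)$ and $O((\Delta\lambda)^{-j})$, respectively. The spatial frequencies outside $[2\lambda^{1/2},\lambda^2/2]$ therefore contribute at most $C_A\lambda^{-A}$ to $\|f\|$.

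For the other frequencies, use a Littlewood–Paley decomposition. Let $\pi_\mu$ be convolution with $k_\mu=\mu^dk(\mu\,\cdot)$, where $\hat k$ is smooth and supported in $\{1/2\le|\omega|\le2\}$. Fix a dyadic $\mu\in[\lambda^{1/2},\lambda^2]$ and put $u=1/\mu$. Since $\sum_j|e^{i\omega_j}-1|^2\ge c$ on this annulus,

$$\|\pi_\mu f\|\le C\sum_{j=1}^d\|\pi_\mu(f(\cdot+ue_j)-f)\|.\tag{5.4}$$

Take the selection of Lemma 5.1 for the radius $R+2\Delta$, and let $w$ be the word of Lemma 4.4 for $ue_j$. Extend $f\circ w$ by zero for $|z|\ge R+2\Delta$. As $u\le r^{16}$,

$$\|f\circ w-f\|\le C\,\frac{r^3+u}{\Delta}\,\|U\|_{R+6\Delta}\le Cr^{1/2}\|U\|_{R+6\Delta}.\tag{5.5}$$

We compare $w$ with the exact translation after applying $\pi_\mu$. By a change of variables, $\pi_\mu(f\circ w-f(\cdot+ue_j))(z)$ equals

$$\int\big[k_\mu(z-z')-k_\mu(z+ue_j-w(z'))\det Dw(z')\big]f(w(z'))\,dz'.$$

On the support of the integrand, (4.2) and Cauchy's estimate give

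$$\mu|w(z')-z'-ue_j|\le r^{1/2},\qquad\|Dw(z')-I\|\le r^{1/2}.$$

The square bracket is thus bounded by $Cr^{1/2}\mu^d(1+\mu|z-z'|)^{-d-1}$. Young's inequality, (5.4) and (5.5) yield

$$\|\pi_\mu f\|\le Cr^{1/2}\|U\|_{R+6\Delta}.$$

There are $O(r^{-1/8})$ values of $\mu$. Summing over them proves (5.3).

Iterate (5.3) from $R=r^2/2$, a total of $\lfloor r^{-1/4}/12\rfloor$ times. Since $|U|\le1$ and $\log\lambda\le r^{-1/8}$,

$$\|U\|_{r^2/2}\le C2^{-r^{-1/4}/12}+C_A\lambda^{-A}\le C'_A\lambda^{-A}.$$

Finally, $U(0,\cdot)$ has Lipschitz constant $C\lambda$, and $\lambda^{-1}=o(r^2)$. Therefore

$$|U(0,0)|^{d+2}\le C\lambda^dh^{-1}\|U\|^2_{r^2/2}.$$

As $h^{-1}\le\lambda^{12}$, the lemma follows. □

Together with Lemma 2.3, this gives our first theorem.

**Theorem 5.1.** *Let the coefficients of* (1.1) *be autonomous, real-analytic near $x$, and satisfy* (P) *at $x$. Then $X(T)$ has a density in $C_b^\infty$, and there are $c,C>0$ such that, for all large $n$,*

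$$\sup_{\delta\ge\exp(-h^{-c})}\ \sup_{y\in\mathbb R^d}|b_n(\delta,y)|\le Ch .$$

*Proof.* Lemma 5.2 gives (2.2). Take $L=\exp(r^{-c_0}/2)$ in (2.3). Both terms are $O(h)$ for $\delta\ge L^{-1/2}$. Since $r=h^{b/2}$, any $c<bc_0/2$ will do. □

**Remark 5.1.** The exponent $c$ depends on the equation and has not been optimized. Condition (P) is sufficient, and we do not claim that it is necessary. In particular, the theorem does not cover the Ornstein–Uhlenbeck equation in its usual representation.

## 6. The critical bandwidth for a randomly perturbed drift

In this section the coefficients may depend on time, and neither analyticity nor (P) is assumed. We assume that $a$ and $\sigma$ are bounded, $m=d$, $\sigma\sigma^{\mathrm T}\ge cI$, and $\xi$ is uniform on $q$ points.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. Put $\Psi(z)=\prod_k\psi(z^k)$. In both (1.1) and (1.2), replace $a$ by $a+v$, where

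$$v(t,z)=\sum_{j\ge1}2^{-j^2}\sum_{i\in\mathbb Z,\ l\in\mathbb Z^d}\zeta_{jil}\,\psi(8^jt-i)\,\Psi(2^jz-l).\tag{6.1}$$

The vectors $\zeta_{jil}\in\mathbb R^d$ are independent, with a common smooth density of compact support. This support may be arbitrarily small. All derivatives of $v$ have deterministic bounds.

The quantities $b_n,\varphi_n,H_n$ are computed for fixed $v$, whereas $\mathbb E$ averages over $v$ as well. Let $\bar X'$ be a second scheme with the same $v$ and independent increments. Let $\mathcal D$ be the event that the first $n-1$ increments of the two schemes do not all agree. Its complement has probability $q^{1-n}$.

**Lemma 6.1.** *For $\lambda=|\theta|\ge\varepsilon^{-1/6}$ and all $\theta'$,*

$$\big|\mathbb E\big[e^{i\theta\cdot\bar X_n-i\theta'\cdot\bar X_n'};\mathcal D\big]\big|\le C_A\lambda^{-A}.$$

*Moreover, under $\mathbb E$ the variable $\bar X_n$ has a density bounded by $\exp(C\log^2n)$.*

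*Proof.* We find one coefficient $\zeta$ that moves $\bar X$ but not $\bar X'$, and integrate by parts in it.

*Case 1: $\lambda\ge\exp(\log^3n)$.* Let $k\le n-1$ be the first index at which the increments differ. Ellipticity gives $|\bar X_k-\bar X_k'|\ge c\varepsilon$. Choose $j$ with $h/2<2^{-j}\le h$, and let $(i,l)$ be a nearest integer point to $(8^jt_k,2^j\bar X_k)$.

The corresponding bump in (6.1) equals one at $(t_k,\bar X_k)$. It vanishes at $(t_k,\bar X_k')$ and at all other grid times. The event that $k,i,l$ take given values does not depend on $\zeta=\zeta_{jil}$ or on the later increments. On this event $\bar X_n'$ does not depend on $\zeta$, while

$$\bar X_n=\Phi_{k+1,n}(z+\beta\zeta),\qquad\beta=h2^{-j^2}\ge\exp(-C\log^2n),$$

where $z$ and $\Phi_{k+1,n}$ do not involve $\zeta$.

Integration by parts in $\zeta$, as in Lemma 2.1, gives the bound $C_A(\beta\lambda)^{-A}$. This suffices because $\beta\ge\lambda^{-1/2}$. The same representation of $\bar X_n$ with $k=n-1$ gives the density bound $C\beta^{-d}$.

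*Case 2: $\lambda<\exp(\log^3n)$.* Events of probability $O(\exp(-c\log^4n))$, among them $\mathcal D^c$, can now be neglected. Choose $j$ with $\rho:=2^{-j}\asymp\log^{-4}n$. Consider the disjoint time windows $((i-2)\rho^3,(i+2)\rho^3)\subset[0,T]$, $i=2,6,10,\dots$.

Over a time $C_2\rho^2$, the martingale part of $\bar X-\bar X'$ has conditional second moment at least $cC_2\rho^2$ and fourth moment $O(C_2^2\rho^4)$. Its drift is $O(C_2\rho^2)$. For large fixed $C_2$, the Paley–Zygmund inequality shows that the increment exceeds $20\rho$ in the maximum norm with conditional probability at least $c$. So, except with probability $O(e^{-c/\rho^2})$, there is a first window at whose initial grid time $|\bar X-\bar X'|_\infty\ge10\rho$.

Let $i$ be its index, and let $l$ be a nearest integer point to $2^j\bar X$ at that time. The event that $i,l$ take given values does not depend on $\zeta=\zeta_{jil}$ or on the later increments.

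By Azuma's inequality, neither path moves more than $\rho/2$ during this window, except with probability $O(e^{-c/\rho})$. We may therefore replace the factor $\Psi(2^jz-l)$ in the $\zeta$-term by one for $\bar X$ and by zero for $\bar X'$. After this replacement, $\bar X'_n$ does not depend on $\zeta$. If $k'$ is the first step after the window, then

$$D_\zeta\bar X_n=\beta\,D\Phi_{k',n}\,M,\qquad\beta=2^{-j^2}\sum_kh\,\psi(8^jt_k-i)=n^{-o(1)},$$

where $M$ is a convex combination of the Jacobians $D\Phi_{k+1,k'}$ along the path in the window.

Apply Azuma's inequality to the Jacobian from the start of the window, stopped at distance $1/20$ from $I$. It shows that $\|M-I\|\le1/4$, except with probability $O(e^{-c/\rho^3})$. We may thus insert a smooth function of $M$ that equals one on this set and vanishes when $\|M-I\|\ge1/2$.

The recursions used in Lemma 2.1 bound all moments of the $\zeta$-derivatives of $M$ and of $(D\Phi_{k',n})^{-1}$. Integration by parts along $(D_\zeta\bar X_n)^{-1}\theta/\lambda$ gives $C_A(\beta\lambda)^{-A}$. Again $\beta\ge\lambda^{-1/2}$. □

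**Theorem 6.1.** *Let $a,\sigma$ be bounded, $m=d$, $\sigma\sigma^{\mathrm T}\ge cI$, and let $\xi$ be uniform on $q$ points. Let the drift be $a+v$, with $v$ as in* (6.1). *Fix $\eta\in(0,1)$.*

(a) *For each $y$ and each deterministic sequence $\delta_n\ge q^{-(1-\eta)n/d}$, almost surely $b_n(\delta_n,y)=O(h)$.*

(b) *Almost surely, $b_n(\delta,y)=O(h)$ uniformly in $y$ and in $\delta\ge q^{-(1-\eta)n/(2d)}$.*

(c) *If $\delta_n\le q^{-(1+\eta)n/d}$, then for every $v$ and Lebesgue-almost every $y$ we have $\mathrm EK_{\delta_n}(\bar X_n-y)\to0$. Hence $b_n(\delta_n,y)\to-p(T,x,y)$.*

*The constants in* (a) *and* (b) *may depend on $v$.*

*Proof.* Lemma 6.1 with $\theta'=\theta$ gives

$$\mathbb E|\varphi_n(\theta)|^2\le C_A\lambda^{-A}+q^{1-n},\qquad\lambda\ge\varepsilon^{-1/6}.\tag{6.2}$$

The functions $\varphi_n$ are uniformly Lipschitz. For each integer $B$, apply (6.2) and the Borel–Cantelli lemma on a net of mesh $\varepsilon^B$ in $\{\varepsilon^{-1/6}\le\lambda\le\varepsilon^{-1}\}$. This shows that (2.2) holds almost surely. By Lemma 2.3, for (a) and (b) it remains to bound $H_n$.

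(a) Write $H_n(\delta_n,y)=\mathrm EG(\bar X_n-y)$, where $G$ is the part of $K_{\delta_n}$ with frequencies above $\varepsilon^{-1/6}$. Then $\|G\|_{L^2}^2\le C\delta_n^{-d}$, and

$$\mathbb E|H_n|^2=\mathbb E\big[G(\bar X_n-y)\overline{G(\bar X'_n-y)}\big].$$

By Lemma 6.1 and symmetry, the contribution of $\mathcal D$ is at most

$$C_A\iint_{|\theta|,|\theta'|>\varepsilon^{-1/6}}\max(|\theta|,|\theta'|)^{-A}\,d\theta\,d\theta'.$$

For large $A$ this is smaller than any prescribed power of $h$.

Since $\xi$ is uniform, $\mathcal D$ is independent of $(v,\bar X)$, and also of $(v,\bar X')$. By the Cauchy–Schwarz inequality and the density bound, $\mathcal D^c$ contributes at most

$$q^{1-n}\,\mathbb E|G(\bar X_n-y)|^2\le Cq^{-n}\delta_n^{-d}e^{C\log^2n}\le Cq^{-\eta n/2}.$$

The Borel–Cantelli lemma gives $H_n=O(h)$ almost surely.

(b) Take $L=q^{(1-\eta/2)n/(2d)}$ in (2.3). By (6.2), the integral has expectation at most $C_Ah^A+Cq^{-\eta n/4}$, so it is almost surely $O(h)$. The other term is $O(h)$ because $\delta L\ge q^{\eta n/(4d)}$.

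(c) Put $D_n=q^{-(1+\eta/2)n/d}$. The points within $D_n$ of an atom of $\bar X_n$ have measure $O(q^{-\eta n/2})$. Almost every $y$ eventually avoids these sets. For such $y$ and $A>d$,

$$|K_{\delta_n}(\bar X_n-y)|\le C_AD_n^{-d}(\delta_n/D_n)^{A-d},$$

which tends to zero when $A$ is large. □

**Remark 6.1.** The dependence of $v$ on time is used in the proof. We do not know whether the individual equations of Theorem 5.1 are resolved down to $e^{-cn}$.

## 7. Estimation loss of the forward–reverse estimator

We finally apply Theorem 5.1 to the estimator that raised the question. Let (1.1) be autonomous, with $\sigma$ bounded and uniformly elliptic, and put $\Sigma=\sigma\sigma^{\mathrm T}$. The reverse system is

$$dY=\alpha(Y)\,dt+\sigma(Y)\,d\tilde W,\qquad d\mathcal Y=\kappa(Y)\mathcal Y\,dt,\qquad Y(0)=y,\quad\mathcal Y(0)=1,$$

where

$$\alpha^i=\sum_j\partial_j\Sigma^{ij}-a^i,\qquad\kappa=\tfrac12\sum_{i,j}\partial_i\partial_j\Sigma^{ij}-\operatorname{div}a .$$

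With $p_*=p(T/2,x,\cdot)$, formula (4.2) of Milstein *et al.* (2004) states that

$$p(T,x,y)=\mathrm E\,p_*(Y(T/2))\,\mathcal Y(T/2).\tag{7.1}$$

Let $n$ be even and let $K$ be an even function. Run $n/2$ weak Euler steps for each system, obtaining independent samples $\bar X^{(i)}$ and $(\bar Y^{(j)},\bar{\mathcal Y}^{(j)})$ of size $N$. Set

$$\hat p=N^{-2}\sum_{i,j=1}^NK_\delta(\bar X^{(i)}-\bar Y^{(j)})\,\bar{\mathcal Y}^{(j)}.$$

**Theorem 7.1.** *In this setting, let the forward equation satisfy the assumptions of Theorem 5.1 at $x$. Then there is $c>0$ such that, for large $n$ and $\exp(-h^{-c})\le\delta\le1$,*

$$|\mathrm E\hat p-p(T,x,y)|\le C(h+\delta^2).$$

*If the equation for $Y$ also satisfies those assumptions at $y$, then, for a possibly smaller $c$,*

$$\mathrm E\big(\hat p-p(T,x,y)\big)^2\le C\Big(\delta^4+h^2+\frac1N+\frac1{N^2\delta^d}\Big).\tag{7.2}$$

*Proof.* Theorem 5.1 at time $T/2$ gives $\mathrm EK_\delta(\bar X-z)=p_*(z)+O(h+\delta^2)$, uniformly in $z$. Since $\bar{\mathcal Y}$ is bounded,

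$$\mathrm E\hat p=\mathrm Ep_*(\bar Y)\bar{\mathcal Y}+O(h+\delta^2).$$

We have $p_*\in C_b^\infty$ and $\log\bar{\mathcal Y}=h\sum_k\kappa(\bar Y_k)+O(h)$. Apply Lemma 2.2 with $J=2$ to the pair $(Y,\int\kappa(Y)\,dt)$, whose last component is bounded. With (7.1), this proves the first assertion.

Theorem 5.1 with a Gaussian kernel shows that $\bar X$ and $\bar Y$ give mass at most $C\delta^d$ to every ball of radius $\delta$. Put $Z=K_\delta(\bar X-\bar Y)\bar{\mathcal Y}$. Summing over cubes of side $\delta$, we get $\mathrm EZ^2\le C\delta^{-d}$, and both $\mathrm E(Z\mid\bar X)$ and $\mathrm E(Z\mid\bar Y,\bar{\mathcal Y})$ are bounded. Terms of the double sum with no common index are independent. Hence $\operatorname{var}\hat p\le C(N^{-1}+N^{-2}\delta^{-d})$. □

**Remark 7.1.** Bound (7.2) is the one proved for Gaussian increments in Theorem 8.1 of Milstein *et al.* (2004). For $d\le4$, the choices $\delta=N^{-1/d}$ and $h\asymp N^{-1/2}$ give root-$N$ accuracy. When $\sigma$ is constant, the two systems have the same Lie algebra. Both hypotheses therefore hold for every non-affine analytic drift in Example 3.1.

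## References

Angst, J. and Poly, G. (2017) A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.*, **22**, no. 59.

Bally, V. and Rey, C. (2016) Approximation of Markov semigroups in total variation distance. *Electron. J. Probab.*, **21**, no. 12.

Bally, V. and Talay, D. (1996) The law of the Euler scheme for stochastic differential equations II: Convergence rate of the density. *Monte Carlo Methods Appl.*, **2**, 93–128.

Bourgain, J. and Gamburd, A. (2008) On the spectral gap for finitely-generated subgroups of SU(2). *Invent. Math.*, **171**, 83–121.

Boutonnet, R., Ioana, A. and Salehi Golsefidy, A. (2017) Local spectral gap in simple Lie groups and applications. *Invent. Math.*, **208**, 715–802.

Dawson, C.M. and Nielsen, M.A. (2006) The Solovay–Kitaev algorithm. *Quantum Inf. Comput.*, **6**, 81–95.

Dolgopyat, D. (2002) On mixing properties of compact group extensions of hyperbolic systems. *Israel J. Math.*, **130**, 157–205.

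Ghys, É. (1993) Sur les groupes engendrés par des difféomorphismes proches de l'identité. *Bol. Soc. Brasil. Mat.*, **24**, 137–178.

Götze, F. (1989) Edgeworth expansions in functional limit theorems. *Ann. Probab.*, **17**, 1602–1634.

Hörmander, L. (1967) Hypoelliptic second order differential equations. *Acta Math.*, **119**, 147–171.

Klartag, B. and Sodin, S. (2012) Variations on the Berry–Esseen theorem. *Theory Probab. Appl.*, **56**, 403–419.

Konakov, V. and Mammen, E. (2000) Local limit theorems for transition densities of Markov chains converging to diffusions. *Probab. Theory Related Fields*, **117**, 551–587.

Milstein, G.N., Schoenmakers, J.G.M. and Spokoiny, V. (2004) Transition density estimation for stochastic differential equations via forward–reverse representations. *Bernoulli*, **10**, 281–312.

Rey, C. (2024) Hörmander properties of discrete-time Markov processes. arXiv:2401.01167.

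Solomyak, B. (1995) On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.*, **142**, 611–625.

Talay, D. and Tubaro, L. (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, **8**, 483–509.

Varjú, P.P. (2013) Random walks in compact groups. *Doc. Math.*, **18**, 1137–1175.

Varjú, P.P. (2015) Random walks in Euclidean space. *Ann. of Math.*, **181**, 243–301.
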